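# A Short Proof of a Corrected Theorem on the Direct Smoothing Parameter for Penalized Spline Regression

Claude

*Autonomous unpublished manuscript*

Yoshida (2014) gave a closed-form smoothing parameter for penalized splines, with a theorem on its order and on the rate of the resulting mean integrated squared error (MISE). The order statement is false as printed, so the theorem cannot be proved in full. We give a short proof of a corrected version, for equidistant knots repeated at the boundary and a regular fixed design. The stated order holds under a condition on the endpoint derivatives of the regression function. When the penalty order does not exceed the spline degree, this condition is also necessary for that order to hold for all admissible numbers of knots. The stated MISE rate holds for the data-driven estimator without the endpoint condition, given bounded fourth moments of the errors, a regular pilot estimator and grid, and truncation of the parameter at zero. The proof rests on the Cauchy–Schwarz inequality and on the fact that the smoother is a contraction.

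## 1. Introduction

Penalized splines fit a regression curve with many B-splines and control its roughness by a penalty. They go back to O'Sullivan [1], and the difference penalty considered here is due to Eilers and Marx [2]. Zhou et al. [3] developed the asymptotics of the unpenalized estimator. Claeskens et al. [4], Xiao [5], and Huang and Su [6] obtained rates for penalized estimators whose smoothing parameter is a deterministic sequence of prescribed order.

In practice the smoothing parameter has to be selected, and a formula for it avoids a grid search. Wand [7] derived a closed-form approximation to the optimal value. Yoshida [8] minimized an asymptotic form of the MISE and estimated the minimizer from pilot fits, calling this the direct method. For splines of degree $p$ on $K$ knot intervals and a penalty of order $m$, Theorem 2 of [8] asserts that the parameter exists and is $O(nK^{m-p-2}+K^{2m})$. It also asserts that the MISE is $O(n^{-2(p+1)/(2p+3)})$ for the optimal order of $K$.

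The only proof we know is that of [8]. It uses entrywise bounds on inverse matrices from [3, 4] and refers to Yoshida and Naito [9] for the MISE. The parameter is a ratio, and that proof bounds both its numerator and its denominator from above before dividing. This step cannot be repaired in general, because the conclusion fails. In addition, the theorem names the estimated parameter, while the proof treats only the population one.

In this paper we prove the following, under the design and regularity conditions (A1)–(A3) of Section 3.

- For the population parameter, all the assertions hold if $f^{(j)}$ is nonzero at an endpoint for some $1\le j<\min(m,p)$ (Theorem 1).
- For the estimated parameter, with errors having bounded fourth moments, the MISE assertion holds for every $f\in C^{p+1}$. The order assertions hold in probability under the same endpoint condition (Theorem 2).
- If $m\le p$ and the endpoint condition fails, the first order assertion fails for a suitable $K$ (Theorem 3).

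The simplification comes from one cancellation. The parameter has the squared norm of a spline $g$ in its denominator, while the change in the fit caused by the penalty is at most the parameter times $\|g\|/n$. Thus no expansion of the bias or variance and no entrywise bound on an inverse matrix is needed.

Several ingredients are classical. The contraction bound is standard for Tikhonov regularization [10]. Letting the noise keep a random denominator away from zero is the mechanism of James–Stein and adaptive ridge estimators [11, 12]. Li and Cao [13] explain that ordinary differences are mismatched to nonuniform B-splines, and our boundary calculation is a quantitative instance of this. Bounding small-ball probabilities by Gaussian averages of characteristic functions is also a known device; see, for example, Friedland et al. [14].

Section 2 defines the estimator. Section 3 describes the direct method and states the theorems, and Section 4 discusses their scope. All proofs are in the appendix.

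## 2. Penalized Spline Estimator

We observe
$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the $x_i\in[0,1]$ are fixed and the errors are independent with mean $0$ and variance $\sigma^2>0$. Fix integers $p,m\ge1$. The knots are $\kappa_k=k/K$ for $0\le k\le K$. As in [8], the boundary knots are repeated: $\kappa_k=0$ for $k<0$ and $\kappa_k=1$ for $k>K$.

Let $\mathbf B=(B_{-p},\dots,B_{K-1})^T$ be the $N=K+p$ B-splines of degree $p$. Let $Z$ have rows $\mathbf B(x_i)^T$, let $D_m$ be the $m$th difference matrix, and put
$$G=n^{-1}Z^TZ,\qquad P=D_m^TD_m .$$
For $\lambda\ge0$ the penalized spline estimator is
$$\hat f_\lambda=\mathbf B^T(Z^TZ+\lambda P)^{-1}Z^T\mathbf Y. \tag{2}$$
The regression spline, obtained at $\lambda=0$, is denoted by $\tilde f=\mathbf B^T\tilde{\mathbf b}$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2[0,1]$ norm, and $\|h\|_n^2=n^{-1}\sum_i h(x_i)^2$. Inner products carry the same subscripts. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants independent of $n$ and $K$, and refer to all large $n$.

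Define an operator on splines by $L(\mathbf B^T\mathbf v)=\mathbf B^TG^{-1}P\mathbf v$. Since $\langle L(\mathbf B^T\mathbf v),\mathbf B^T\mathbf w\rangle_n=\mathbf v^TP\mathbf w$, it is symmetric and positive semidefinite for the empirical inner product. Then (2) becomes
$$\hat f_\lambda=(I+tL)^{-1}\tilde f,\qquad t=\lambda/n. \tag{3}$$

## 3. Direct Determination of Smoothing Parameter

Let $s^*=\mathbf B^T\mathbf b^*$ be any spline with $\|f-s^*\|_\infty=O(K^{-(p+1)})$. This includes the choice made in [8]. Put
$$g=Ls^*,\qquad r(x)=-\frac{f^{(p+1)}(x)\,\mathrm{Br}_{p+1}(Kx-\lfloor Kx\rfloor)}{(p+1)!\,K^{p+1}},\qquad T=\int_0^1\mathbf B^TG^{-1}PG^{-1}\mathbf B\,dx, \tag{4}$$
where $\mathrm{Br}_{p+1}$ is the Bernoulli polynomial. The population parameter, equation (18) of [8], is
$$\lambda_{\rm opt}=\frac{n\langle r,g\rangle+\sigma^2T}{\|g\|^2}. \tag{5}$$

Its estimate, equation (21) of [8], is
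$$\hat\lambda_{\rm opt}=\frac{n\langle\tilde r,\tilde g\rangle_J+\hat\sigma^2T_J}{\|\tilde g\|_J^2}. \tag{6}$$
Here $\tilde g=L\tilde f$ and $\hat\sigma^2=|\mathbf Y-Z\tilde{\mathbf b}|^2/(n-N)$. The subscript $J$ replaces integration by averaging over a fixed grid $z_1,\dots,z_J$. The function $\tilde r$ is $r$ with $f^{(p+1)}$ replaced by $\tilde f_0^{(p+1)}$, where the pilot $\tilde f_0$ is the least squares spline of degree $p+2$ on $K_0$ equal intervals.

We say that (5) or (6) *exists* if its denominator is nonzero. Nothing in the formulas forces the numerators to be positive, whereas (2) requires $\lambda\ge0$. A negative or undefined value is therefore replaced by $0$ when the curve is fitted. Order bounds refer to absolute values.

Theorem 2 of [8] asserts existence and
$$\lambda_{\rm opt}=O(nK^{m-p-2}+K^{2m}). \tag{7}$$
For $K\asymp n^{1/(2p+3)}$ it further asserts
$$\lambda_{\rm opt}=O(n^{(p+m+1)/(2p+3)})+O(n^{2m/(2p+3)}), \tag{8}$$
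$$\mathrm{MISE}=E\|\hat f_{\lambda_{\rm opt}}-f\|^2=O(n^{-2(p+1)/(2p+3)}). \tag{9}$$
The condition is written $K=O(n^{1/(2p+3)})$ in [8]. Exact order must be meant, since a bounded $K$ does not give consistency.

We use the following conditions.

**(A1)** $f\in C^{p+1}[0,1]$, $K\to\infty$, and $K=o(n^{1/2})$.

**(A2)** The empirical distribution function $Q_n$ of the $x_i$ satisfies $\sup|Q_n-Q|=o(1/K)$, where $Q$ has a density on $[0,1]$ bounded away from $0$ and $\infty$.

**(A3)** $\sup_iE\varepsilon_i^4<\infty$; the grid $\{z_j\}$ also satisfies (A2); and $K_0\le K$ with $K_0=O(n^{1/(2p+3)})$.

**(B)** For some $j$ with $1\le j<\min(m,p)$, either $f^{(j)}(0)\ne0$ or $f^{(j)}(1)\ne0$.

Condition (A2) is the design condition of [3], on whose results [8] relies. It holds for $x_i=i/n$. Condition (A3) is used only for (6). It adds a moment assumption to [8] and specifies the grid and the pilot. For the usual choice $(p,m)=(3,2)$, condition (B) says that $f'$ does not vanish at both endpoints.

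The proofs rest on two inequalities. First, the Cauchy–Schwarz inequality gives
$$\frac{|\lambda_{\rm opt}|}{n}\|g\|\le\|r\|+\frac{\sigma^2T}{n\|g\|},\qquad 
\frac{|\hat\lambda_{\rm opt}|}{n}\|\tilde g\|_J\le\|\tilde r\|_J+\frac{\hat\sigma^2T_J}{n\|\tilde g\|_J}. \tag{10}$$

Second, for $t\ge0$ the operators $S=(I+tL)^{-1}$ and $I-S=tSL$ are contractions in $\|\cdot\|_n$. Write
$$\hat f_\lambda-s^*=S(\tilde f-s^*)-(I-S)s^*=(\tilde f-s^*)-(I-S)\tilde f .$$
It follows that, for every $\lambda\ge0$, random or not,
$$\|\hat f_\lambda-s^*\|_n\le\|\tilde f-s^*\|_n+\min\Big\{\frac\lambda n\|g\|_n,\ \frac\lambda n\|\tilde g\|_n,\ \|s^*\|_n\Big\}. \tag{11}$$

Up to equivalence of norms, (10) bounds exactly the products that occur in (11). What remains is to bound $\|g\|$ and $\|\tilde g\|_J$ from below.

**Theorem 1.** *Suppose (A1), (A2), and (B). Then $\lambda_{\rm opt}$ exists for all large $n$ and satisfies (7). If $K\asymp n^{1/(2p+3)}$, then (8) and (9) hold.*

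**Theorem 2.** *Suppose (A1)–(A3). There is $c>0$ such that, for all large $n$, $\hat\lambda_{\rm opt}$ exists with probability at least $1-2e^{-cK}$. Moreover,*
$$E\|\hat f_{\hat\lambda_{\rm opt}}-f\|^2=O\big(K^{-2(p+1)}+K/n\big). \tag{12}$$
*In particular, the rate (9) is attained when $K\asymp n^{1/(2p+3)}$. If (B) also holds, then $\hat\lambda_{\rm opt}$ satisfies (7) with $O_P$ in place of $O$, and likewise (8) when $K\asymp n^{1/(2p+3)}$.*

The next theorem shows that (B) cannot be weakened in the range $m\le p$ recommended in [8, Remark 4].

**Theorem 3.** *Let $m\le p$ and $K\asymp n^{1/(p+m+2)}$, so that the bound in (7) is $O(K^{2m})$. Suppose that (A1) and (A2) hold and (B) does not. Then there is $c>0$ such that, for each large $n$, either $\lambda_{\rm opt}$ does not exist or $\lambda_{\rm opt}\ge cK^{2m+1}$. If (A3) also holds, then $\hat\lambda_{\rm opt}/K^{2m}\to\infty$ in probability.*

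We close this section with three remarks.

*Remark 4.* A concrete counterexample to (7) is $f(x)=s^*(x)=3x^2-2x^3$ with $(p,m)=(3,2)$, $x_i=i/n$, and $K\asymp n^{1/7}$. For $m=1$, condition (B) is never satisfied, so every $f\in C^{p+1}$ gives a counterexample.

*Remark 5.* Theorem 2 of [8] also assumes $\lambda=o(nK^{m-1})$. This $\lambda$ does not occur in (5) or (6), and we do not need the assumption. Reading it as a condition on (6) does not rescue the printed statement. In the setting of Theorem 3, inequality (10) and Lemmas A.1 and A.3 give $\hat\lambda_{\rm opt}=O_P(n/K)$, so that condition is met.

*Remark 6.* Assertion (8) also needs an extra hypothesis. Assume (A2) and (A3), and take $f=0$, $m\le p$, $K\asymp n^{1/(2p+3)}$, and $K_0=o(K)$. Lemma A.1 and (A.1) give $\|\tilde g\|_J=O_P(K^{-p})$ and $\|\tilde r\|_J=o_P(K^{-(p+1)})$. The numerator of (6) is then $\hat\sigma^2T_J+o_P(K^2)$. Hence $\hat\lambda_{\rm opt}$ is at least of order $K^{2p+2}$ in probability, whereas (8) allows only $K^{p+m+1}$.

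## 4. Discussion

Under (A1)–(A3), the data-driven direct method attains the MISE rate claimed in [8] for every $f\in C^{p+1}$. The noise in $\tilde g$ alone makes the denominator of (6) large enough. The order of the parameter is a separate matter. Under (A1) and (A2) with $m\le p$, existence and (7) hold for all admissible sequences $K$ precisely when (B) holds.

We have not characterized the functions for which (8) alone holds, and we make no claim of necessity for $m>p$. We also do not claim (9) for the population parameter without (B), or (12) under second moments only. Condition (B) arises from the repeated boundary knots of [8], so other knot conventions would need their own version of Lemma A.2.

## Appendix

We use four textbook facts about splines of fixed degree on $K$ equal intervals; see de Boor [15] and Schumaker [16].

**(S1) Stability.** The $B_k$ are nonnegative and sum to one. Moreover $\|\mathbf B^T\mathbf v\|^2\asymp|\mathbf v|^2/K$ and $|v_k|\lesssim\sup_{[\kappa_k,\kappa_{k+p+1}]}|\mathbf B^T\mathbf v|$.

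**(S2) Markov's inequality.** $\|s^{(j)}\|\lesssim K^j\|s\|$ for $j$ up to the degree of the spline $s$.

**(S3) Approximation.** If $f\in C^{p+1}$ and $d\ge p$, some spline $s$ of degree $d$ has $\|f-s\|_\infty\lesssim K^{-(p+1)}$. For $d=p+2$ it can be chosen to satisfy $\|s^{(p+1)}\|_\infty\lesssim1$ as well.

**(S4) Marsden's identity.** For $0\le j\le p$, the coefficient of $B_k$ in $x^j$ is $\binom pj^{-1}e_j(\kappa_{k+1},\dots,\kappa_{k+p})$, where $e_j$ is the $j$th elementary symmetric polynomial.

The eigenvalues of $P$ lie in $[0,4^m]$, and its diagonal entries are positive integers. Hence $\operatorname{tr}P\asymp K$ and $\operatorname{tr}P^2\ge N$. We write $q=\min(m,p)$ and $\rho^2=K^{-2(p+1)}+K/n$.

**Lemma A.1.** *Suppose (A1) and (A2), and also (A3) for the statements involving $J$ or $\hat\sigma$.*

*(i) $\|s\|_n\asymp\|s\|\asymp\|s\|_J$ for splines of fixed positive degree on at most $K$ equal intervals. The eigenvalues of $G$ are of exact order $1/K$.*

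*(ii) $\|L(\mathbf B^T\mathbf v)\|^2\asymp K|P\mathbf v|^2$, $\|Ls\|\lesssim K\|s\|$, and $T\asymp T_J\asymp K^2$.*

*(iii) $\|r\|\lesssim K^{-(p+1)}$ and $E\|\tilde f-s^*\|_n^2\lesssim\rho^2$.*

*(iv) $E\|\tilde r\|_J^2\lesssim K^{-2(p+1)}$, $E\hat\sigma^4\lesssim1$, and $\hat\sigma^2\to\sigma^2$ in probability.*

*Proof.* (i) Integration by parts and (S2) give
$$\Big|\int s^2\,d(Q_n-Q)\Big|\le2\sup|Q_n-Q|\,\|s\|\,\|s'\|=o(1)\|s\|^2 .$$
The same argument applies to the grid. The claim on $G$ then follows from (S1).

(ii) The first two claims follow from (i) and (S1). With $H=\int\mathbf B\mathbf B^Tdx$, we have $T=\operatorname{tr}(PG^{-1}HG^{-1})\asymp K\operatorname{tr}P$, and likewise for $T_J$.

(iii) The bound on $r$ is immediate from (4). The spline $\tilde f-s^*$ is the empirical projection of $(f-s^*)+\varepsilon$ onto a space of dimension $N$. Its expected squared norm is therefore at most $\|f-s^*\|_\infty^2+\sigma^2N/n$.

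(iv) Take $s_0$ from (S3), of degree $p+2$ on $K_0$ intervals. By (S2), (i), and the projection argument in (iii),
$$E\|\tilde f_0^{(p+1)}-s_0^{(p+1)}\|^2\lesssim K_0^{2(p+1)}\big(\|f-s_0\|_\infty^2+K_0/n\big)\lesssim1. \tag{A.1}$$
Applying (i) to the linear spline $\tilde f_0^{(p+1)}$ gives the bound on $\tilde r$.

Next, $\hat\sigma^2\le|\mathbf Y|^2/(n-N)$ gives $E\hat\sigma^4\lesssim1$. Finally, the residual vector differs from $\varepsilon$ by the values of $f-\tilde f$. Since $\|f-\tilde f\|_n\to0$ and $|\varepsilon|^2/n\to\sigma^2$ in probability, $\hat\sigma^2$ is consistent. □

**Lemma A.2.** *Suppose (A1) and (A2).*

*(a) If (B) holds, then $\|g\|\gtrsim K^{3/2-q}$.*

*(b) If $m\le p$ and (B) fails, then $\|g\|\lesssim K^{1/2-m}$.*

*Proof.* By Lemma A.1, $\|g\|\asymp K^{1/2}|P\mathbf b^*|$. The matrix $P$ annihilates constant vectors. For $m-p\le k\le K-1-m$,
$$(P\mathbf v)_k=\sum_{l=-m}^m(-1)^l\binom{2m}{m+l}v_{k+l},$$
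which vanishes if $v_{k-m},\dots,v_{k+m}$ are the values of a polynomial of degree less than $2m$ in the index.

Let $\pi=\mathbf B^T\boldsymbol\theta$ be a polynomial with $|f-\pi|\le\omega$ within distance $(m+p+1)/K$ of $\kappa_k$. Applying (S1) to $s^*-\pi$ gives, for any $k$,
$$(P\mathbf b^*)_k=(P\boldsymbol\theta)_k+O(\omega+K^{-(p+1)}). \tag{A.2}$$

(a) By symmetry we may assume that $f(x)=f(0)+\alpha x^j+O(x^{j+1})$ with $\alpha\ne0$ and $1\le j<q$. By (S4), the coefficients of $x^j$ at the indices $-1\le k\le K-p$ are
$$K^{-j}\binom pj^{-1}e_j(k+1,\dots,k+p),$$
a polynomial in $k$ of degree $j$.

At $k=-2$ the repeated knot changes the first argument from $-1$ to $0$. The true coefficient therefore exceeds the value of this polynomial by $K^{-j}\beta$, where
$$\beta=\binom pj^{-1}e_{j-1}(0,1,\dots,p-2).$$
We have $\beta>0$ because $j-1\le p-2$.

Row $m-2$ of $P$ involves exactly the indices $-2,\dots,2m-2$. Thus (A.2), with $\pi=f(0)+\alpha x^j$, gives
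$$(P\mathbf b^*)_{m-2}=(-1)^m\alpha\beta K^{-j}+O(K^{-j-1}).$$
Hence $\|g\|\gtrsim K^{1/2-j}\ge K^{3/2-q}$.

(b) For $m-1\le k\le K-p-m$, use (A.2) with the Taylor polynomial of $f$ of degree $m$ at $\kappa_k$. By (S4), $(P\boldsymbol\theta)_k=0$, so $(P\mathbf b^*)_k=O(K^{-m-1})$.

The remaining $O(1)$ indices are near an endpoint. There $f$ is within $O(K^{-m})$ of a constant, because (B) fails, and so $(P\mathbf b^*)_k=O(K^{-m})$. Altogether $|P\mathbf b^*|^2\lesssim K^{-2m}$. □

*Proof of Theorem 1.* Lemma A.2(a) gives $\|g\|\gtrsim K^{1-q}$, so $\lambda_{\rm opt}$ exists. By (10) and Lemma A.1,
$$|\lambda_{\rm opt}|\lesssim\frac{nK^{-(p+1)}}{\|g\|}+\frac{K^2}{\|g\|^2}\lesssim nK^{q-p-2}+K^{2q}.$$
Since $q\le m$, this proves (7). Substituting $n\asymp K^{2p+3}$ gives (8). For this $K$, inequality (10) and $q\le p$ also give
$$\frac{|\lambda_{\rm opt}|}{n}\|g\|\lesssim K^{-(p+1)}+\frac{K^{q+1}}{n}\lesssim K^{-(p+1)}.$$
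By (11) and Lemma A.1, the MISE is $O(\rho^2)$, which is (9). □

One more lemma is needed for the estimated parameter.

**Lemma A.3.** *Under (A1)–(A3) there are $\delta,c>0$ such that, for all large $n$,*
$$\Pr\big(\|\tilde g\|_J^2<\delta K^3/n\big)\le2e^{-cK}.$$

*Proof.* Put $X=P\tilde{\mathbf b}$, so that $\|\tilde g\|_J^2\asymp K|X|^2$. We have $X=EX+A\varepsilon$ with $A=n^{-1}PG^{-1}Z^T$. Since $|\mathbf B(x)|\le1$, the columns $a_i$ of $A$ satisfy $|a_i|\lesssim K/n$. Also $AA^T=n^{-1}PG^{-1}P\gtrsim(K/n)P^2$ as quadratic forms.

Let $u^2=n/K$, let $\eta\sim N(0,I_N)$ be independent of the errors, and let $\phi_i$ be the characteristic function of $\varepsilon_i$. Then
$$Ee^{-u^2|X|^2/2}=Ee^{\mathrm iu\eta^TX}\le E\prod_{i=1}^n|\phi_i(u\,a_i^T\eta)|.$$

We have $\Pr(|\eta|^2>4N)\le e^{-N}Ee^{|\eta|^2/4}\le e^{-N/2}$. Outside this event, $\max_i|u\,a_i^T\eta|\lesssim K/\sqrt n\to0$. By Taylor's formula and the moment bound, $|\phi_i(y)|\le e^{-\sigma^2y^2/4}$ on a neighborhood of $0$ that does not depend on $i$. Therefore, for some $c_1,c_2>0$,
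$$Ee^{-u^2|X|^2/2}\le e^{-N/2}+Ee^{-c_1|P\eta|^2}=e^{-N/2}+\det(I+2c_1P^2)^{-1/2}\le2e^{-c_2K}.$$
The last step holds because the eigenvalues of $P^2$ are bounded and their sum is at least $N$.

Markov's inequality now gives $\Pr(|X|^2\le c_2K^2/n)\le2e^{-c_2K/2}$. □

*Proof of Theorem 2.* Let $\Omega=\{\|\tilde g\|_J^2\ge\delta K^3/n\}$. On $\Omega$ the parameter exists, and (10) gives
$$\frac{|\hat\lambda_{\rm opt}|}{n}\|\tilde g\|_J\lesssim\|\tilde r\|_J+\hat\sigma^2(K/n)^{1/2}.$$
In (11), use the second term of the minimum on $\Omega$ and the third, which is $O(1)$, on its complement. By Lemmas A.1 and A.3,
$$E\|\hat f_{\hat\lambda_{\rm opt}}-f\|^2\lesssim\rho^2+E\|\tilde r\|_J^2+\frac Kn E\hat\sigma^4+e^{-cK}\lesssim\rho^2 .$$
This is (12).

For the order of the parameter, Lemma A.1 gives
$$\|\tilde g-g\|\lesssim K\|\tilde f-s^*\|=O_P\big(K^{-p}+(K^3/n)^{1/2}\big). \tag{A.3}$$
By Lemma A.3, $(K^3/n)^{1/2}=O_P(\|\tilde g\|_J)$. Under (B) we thus have
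$$K^{1-q}\lesssim\|g\|\le O_P(\|\tilde g\|_J)+O_P(K^{-p}).$$
Since $K^{-p}=o(K^{1-q})$, it follows that $1/\|\tilde g\|_J=O_P(K^{q-1})$. Now (10) yields $\hat\lambda_{\rm opt}=O_P(nK^{q-p-2}+K^{2q})$, which gives (7) and (8) in probability. □

*Proof of Theorem 3.* Here $n\asymp K^{p+m+2}$, and $\|g\|\lesssim K^{1/2-m}$ by Lemma A.2(b). Hence
$$n|\langle r,g\rangle|\le n\|r\|\,\|g\|\lesssim K^{3/2},$$
while $\sigma^2T\asymp K^2$. The numerator of (5) is therefore positive and of exact order $K^2$. Its denominator is $O(K^{1-2m})$, which proves the first claim.

Since $m\le p$, both terms on the right of (A.3) are $O(K^{1/2-m})$. Thus $\|\tilde g\|_J=O_P(K^{1/2-m})$, and $\tilde g\neq0$ with probability tending to one by Lemma A.3. By Lemma A.1(iv), the numerator of (6) is $\sigma^2T_J(1+o_P(1))$. Its denominator is $O_P(K^{1-2m})$, so $\hat\lambda_{\rm opt}/K^{2m}\to\infty$ in probability. □
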